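\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm, times}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}

\newcommand{\bX}{\bm{X}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\Large\bf Consistency of Deep Distribution Regression by a Riemann Sum}\\ \vspace{8pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Deep distribution regression estimates a conditional density by cutting the range of the response into bins and fitting a classifier to the bin labels. Li, Bondell and Reich proved that the estimator is consistent when the classifier has small bias and variance. Their proof expands the density to second order and carries the remainder through several integrations. We prove the same theorem by completing one square. The integrated squared error then equals the scaled squared error of the classifier plus the error of a Riemann sum, and both tend to zero. The argument uses no derivatives and no pointwise bias bound. The same identity gives a necessary and sufficient condition for consistency, for arbitrary densities and unequal bins.
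\end{abstract}

\section{Introduction}\label{s:intro}

Probabilistic forecasts call for the whole conditional distribution of a response $Y$ given covariates $\bX$. \cite{li2019} obtain one from any multi-class classifier: they divide the range of $Y$ into bins, estimate the probability of each bin, and spread that probability evenly over the bin. Their main theorem states that the resulting density estimator is consistent if the estimated probabilities have small enough bias and variance. The purpose of this article is to give a simpler proof of that theorem.

Estimators of this kind have been analyzed in three ways. The first is Taylor expansion, as in the classical theory of the histogram [\cite{scott1979}, \cite{wasserman2006}]. This is the route of \cite{li2019}. They expand the density to second order, derive the bias at each point, bound its square on each bin, sum over the bins, and then make a separate calculation for the variance. The second uses a Lipschitz condition to bound the distance from the density to its bin average at each point [\cite{scott1992}]. \citet[Lemma 2]{jin2026} use it for a related consistency statement about a classification model. The third treats bin averaging as an orthogonal projection, which splits the risk exactly into an estimation term and an approximation term [\cite{freedman1981}, \cite{birge2006}]. An approximation result is then used to control the latter.

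Our proof starts from the exact split, which we obtain by multiplying out the square, as \cite{rudemo1982} does for cross-validation. With bin probabilities $\pi_k$ and bin width $h$, the approximation term appears as $\int f^2-\sum_k\pi_k^2/h$. In this form it needs no further estimate, because $\sum_k\pi_k^2/h$ is a Riemann sum for $\int f^2$. That fact is also classical. It is used in the textbook treatment of the histogram to evaluate a lower-order term of the \emph{variance} [\citet[Chapter 3]{scott1992}, \citet[Chapter 6]{wasserman2006}]. We claim neither ingredient as new. Our contribution is the observation that together they prove the theorem of \cite{li2019}, so that the analysis of the pointwise \emph{bias}, which makes up most of the original proof, can be removed.

Section \ref{s:setup} defines the estimator. Section \ref{s:cons} states the theorem, a sharp version of it, and an example concerning its hypotheses. Section \ref{s:disc} compares the arguments, and the Appendix contains the proofs.

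\section{Density Estimation from Bin Probabilities}\label{s:setup}

Fix a covariate value $\bX$ and write $f(y)=f(y|\bX)$ for the conditional density, which is supported on a bounded interval $[l,u]$. For a training sample of size $n$, divide $[l,u]$ into $K=K(n)$ non-random intervals $\cP_1,\ldots,\cP_K$ of positive lengths $|\cP_k|$. Bin $k$ has conditional probability $\pi_k=\int_{\cP_k}f(y)\,dy$. A classifier supplies an estimator $\hat\pi_k$ of $\pi_k$, with finite bias and variance
\[
b_k=E(\hat\pi_k)-\pi_k,\qquad v_k=\mathrm{Var}(\hat\pi_k).
\]
The dependence of these quantities on $n$ and $\bX$ is left out of the notation. Nothing is assumed about the joint distribution of the $\hat\pi_k$. The density estimator and its integrated mean squared error are
\[
\hat f(y)=\sum_{k=1}^K\frac{\hat\pi_k}{|\cP_k|}I(y\in\cP_k),
\qquad
R_n=E\int_l^u\{\hat f(y)-f(y)\}^2dy .
\]
We call $\hat f$ consistent if $R_n\to0$ as $n\to\infty$, which is the conclusion established by \cite{li2019}. By Markov's inequality, the integrated squared error then also tends to zero in probability.

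\section{Consistency of the Density Estimator}\label{s:cons}

We first state the theorem with its original hypotheses.

\begin{theorem}[\citealp{li2019}]\label{t:main}
Suppose that the bins have common width $h=(u-l)/K$. Then $\hat f$ is consistent under the following conditions.
\begin{enumerate}[label=(\roman*)]
\item $f$, $f'$ and $f''$ exist and are finite throughout $[l,u]$.
\item $K\to\infty$ and $K/n\to0$.
\item $b_k=o(1/K)$ for all $1\le k\le K$.
\item $v_k=o(1/K^2)$ for all $1\le k\le K$.
\end{enumerate}
\end{theorem}

The proof takes one paragraph of the Appendix. From (i) it uses only that $f$ is continuous, and from (ii) only that $K\to\infty$.

Since the bins change with $n$, conditions (iii) and (iv) are understood to hold uniformly in $k$, that is, $K\max_k|b_k|\to0$ and $K^2\max_k v_k\to0$. The original proof uses them in this sense when it sums over the bins, and the example below shows that the theorem is false if they are required only for each fixed $k$.

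Because the proof rests on an identity, it also shows exactly what consistency requires.

\begin{theorem}\label{t:sharp}
Let $f$ be any density on $[l,u]$, and let the bins, equal or not, satisfy $\max_k|\cP_k|\to0$. Then $\hat f$ is consistent if and only if both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\int_l^u f(y)^2dy<\infty$.
\item $\sum_{k=1}^K(b_k^2+v_k)/|\cP_k|\to0$.
\end{enumerate}
\end{theorem}

This is a counterpart, for a general classifier, of the $L_2$ theory of the ordinary histogram in \cite{freedman1981}. It is not used to prove Theorem \ref{t:main}.

As an example, let $f=1$ on $[0,1]$, take equal bins, and use the non-random probabilities
\[
\hat\pi_k=(1-K^{-1/2})/K+K^{-1/2}I(k=K).
\]
Every $v_k$ is zero, and $b_k=-K^{-3/2}$ for $k<K$. Thus (iii) and (iv) hold for each fixed $k$. However, $b_K=K^{-1/2}(1-1/K)$, and so $R_n=K\sum_kb_k^2=1-1/K\to1$.

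\section{Discussion}\label{s:disc}

The proof of Theorem \ref{t:main} needs two facts from calculus: a continuous function on a closed interval attains its average, and its Riemann sums converge to its integral. The Taylor expansion of the original proof, its remainder terms, the inequality for the squared bias and the separate variance calculation all disappear. So does the need for a bound on $f''$, which the original remainder estimate uses although (i) asks only for finiteness.

The saving over the other two approaches in Section \ref{s:intro} is smaller, since either can be adapted to give a short proof. The Lipschitz approach needs a pointwise approximation bound and then an inequality to combine it with the error of the classifier. It loses the equality, and with it the converse in Theorem \ref{t:sharp}. The projection approach keeps the equality but adds an estimate of the distance from $f$ to its bin averages. Our proof omits these steps, and only asks that $f^2$ have a Riemann integral.

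Like the original theorem, the results here take the accuracy of the classifier as a hypothesis. Whether a given neural network achieves it is a separate question. Condition (b) identifies what would have to be shown: for equal bins, the total mean squared error of the $K$ estimated probabilities must be $o(1/K)$.

\section{Appendix}

Integrals without limits are over $[l,u]$, and sums are over $k=1,\ldots,K$.

\begin{proof}[Proof of Theorem \ref{t:main}]
On $\cP_k$ the estimator equals $\hat\pi_k/h$ and $f$ has integral $\pi_k$. Multiplying out and completing the square,
\begin{align}
\int(\hat f-f)^2
&=\int f^2+\frac1h\sum_k\big(\hat\pi_k^2-2\hat\pi_k\pi_k\big)\nonumber\\
&=\bigg\{\int f^2-h\sum_k\Big(\frac{\pi_k}{h}\Big)^2\bigg\}+\frac1h\sum_k(\hat\pi_k-\pi_k)^2 .\label{e:id}
\end{align}
By (i), $f$ is continuous, so its average $\pi_k/h$ over $\cP_k$ equals $f(\xi_k)$ for some $\xi_k$ in the closure of $\cP_k$. The term in braces is therefore the difference between $\int f^2$ and its Riemann sum $h\sum_kf(\xi_k)^2$. It is non-random and tends to zero, since $h\to0$ by (ii). The last term has expectation
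\[
\frac1h\sum_k(b_k^2+v_k)=\frac{K}{u-l}\cdot K\cdot o(1/K^2)=o(1)
\]
by (iii) and (iv). Hence $R_n\to0$.
\end{proof}

The original proof also shows that binning contributes $O(h^2)$ to $R_n$. This is not part of the theorem, but it is easily recovered. Under (i), $f'$ is continuous, so $L=\max|f'|$ is finite. Setting $\hat\pi_k=\pi_k$ in \eqref{e:id} shows that the term in braces equals $\sum_k\int_{\cP_k}\{f(\xi_k)-f(y)\}^2dy$, which is at most $(u-l)L^2h^2$.

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Each realization of $\hat f$ is bounded on $[l,u]$, so $R_n=\infty$ for all $n$ if (a) fails. Suppose that (a) holds, and let $g_n$ be the function equal to $\pi_k/|\cP_k|$ on $\cP_k$. The calculation in \eqref{e:id}, with $|\cP_k|$ in place of $h$ in the $k$th summand, gives
\begin{equation}\label{e:gen}
R_n=D_n+\sum_k\frac{b_k^2+v_k}{|\cP_k|},\qquad D_n=\int f^2-\int g_n^2 .
\end{equation}
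The special case $\hat\pi_k=\pi_k$ shows that $D_n=\int(g_n-f)^2\ge0$.

Lebesgue's differentiation theorem [\citet[Chapter 7]{rudin1987}] states that, for almost every $y$, the averages of an integrable function over intervals containing $y$ converge to its value at $y$ as the lengths of the intervals tend to zero. Thus $g_n\to f$ almost everywhere, and Fatou's lemma gives $\liminf_n\int g_n^2\ge\int f^2$. It follows that $D_n\to0$. By \eqref{e:gen}, $R_n\to0$ if and only if (b) holds.
\end{proof}

\end{document}
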